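# A Sharp Lower Bound for the Equilibrium Genetic Algorithm on Maximum Cut in Vertex-Transitive Cubic Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juels proved that the stochastic Equilibrium Genetic Algorithm (EGA) optimizes a symmetric, non-linear function in polynomial time, and asked for a similar result on maximum cut. We determine how good such a result can be on connected, vertex-transitive, cubic bipartite graphs, for the EGA started at the uniform distribution. On every family of such graphs, and for every sample size, the EGA needs $n^{9+6\sqrt2-o(1)}$ evaluations to find a maximum cut with constant probability. The exponent, about $17.49$, is attained by the Ramanujan graphs in the class. Whenever the spectral gap is bounded below, the cost at the best sample size is, up to polylogarithmic factors, the exponential of the uniform mixing time of the graph.

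**Key words:** genetic algorithm, estimation-of-distribution algorithm, maximum cut, mixing time, lower bound

## 1 Introduction

An algorithm that stores one frequency per bit cannot represent two complementary optima at once, so it must choose between them. If sampling noise makes the choice, different parts of the string may choose differently. This paper measures the cost of making them agree.

We start from the *equilibrium genetic algorithm* of Juels [10]. Its stochastic version draws $S$ strings from a product distribution, holds $S/2$ binary tournaments, and adopts the bit frequencies of the winners. In later terminology it is the univariate marginal distribution algorithm [16], with tournament selection and without margins. Juels showed that it optimizes $MAX_{0s1s}$, the larger of the number of zeroes and the number of ones, in $O(n^{3+\epsilon})$ evaluations with constant probability. His proof shows that selection amplifies a small initial imbalance toward one optimum. He proposed maximum cut as a next target, and also asked for a problem on which the population structure of the EGA is provably inadequate.

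The cut function of a connected bipartite graph is a close relative of $MAX_{0s1s}$. It too has two complementary optima, but its bits interact only along edges. It is also an easy black-box problem, since $O(n^2)$ evaluations reveal the graph.

We study connected, vertex-transitive, cubic bipartite graphs. We start the EGA at the uniform distribution, as is now customary; the theorem in [10] perturbs this point at random. For polynomially bounded $S$, we show that a single spectral sum governs success and failure (Theorem 8). In particular, put
$$\kappa=9+6\sqrt2\approx17.49 .$$
If $S\le n^{\kappa-1/2-\epsilon}$, then with probability $1-o(1)$ the EGA *never* samples a maximum cut, however long it runs. No sample size succeeds with constant probability within $n^{\kappa-\epsilon}$ evaluations. On the Ramanujan graphs in our class, $O(n^\kappa\log^{19}n)$ evaluations suffice.

The lower bounds we know for related algorithms concern benchmark functions. Sudholt and Witt [18] and Krejca and Witt [12] prove bounds of the form $\Omega(S\sqrt n+n\log n)$ on OneMax. Doerr [4] proves a bound exponential in the gap of a jump function. Lehre and Nguyen [14] prove a bound on a deceptive function, which Doerr and Krejca [5] avoid by taking the population large enough to suppress genetic drift. That remedy is far from sufficient here. Our successful runs last $O(\sqrt n\log n)$ iterations, and a sample of size $O(\sqrt n\log^2n)$ keeps neutral bits near $\frac12$ for that long [6]. Yet the sample needed is about $n^{17}$ at the least. We know of no earlier matching bounds for such an algorithm on maximum cut.

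Two features of the argument have precedents in other dynamics. Becchetti et al. [2] analyze local averaging as a power method, and Häggström [7] uses frozen subgraphs to show that zero-temperature Ising dynamics misses the ground state of sparse random graphs. Our main difficulty is to connect a linear phase of the first kind to a frozen phase of the second, in graphs that may have no short cycles.

Section 2 analyzes a single tournament, and section 3 follows the growth of sampling noise. We prove the main theorem in section 4, derive running times in section 5, and list open problems in section 6.

## 2 The EGA on a cubic graph

### 2.1 Definitions

Throughout, $G$ is a simple, connected, vertex-transitive, cubic bipartite graph on $n$ vertices. Limits are taken along a sequence of such graphs with $n\to\infty$. Let $P$ be one third of the adjacency matrix, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n=-1$.

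Write bits as $\pm1$, and negate the bits on one side of the bipartition. The EGA is unaffected by this relabeling. The cut size becomes an increasing function of
$$f(x)=\sum_{ij\in E}x_ix_j ,$$
whose optima are $\pm\vec1$.

An equilibrium point is a vector $m\in[-1,1]^n$. It stands for the product distribution with mean $m$. A tournament draws $X$ and $Y$ independently from this distribution and returns the fitter string $W$, with ties broken at random. The stochastic EGA starts at $m^0=0$, and $m^{t+1}$ is the average of $K=S/2$ independent winners drawn at $m^t$. A coordinate that reaches $\pm1$ stays there. The law of the process is invariant under negation and under the automorphisms of $G$.

The density of $W$ with respect to $X$ is $2R\le2$, where
$$R(x)=\Pr[f(Y)<f(x)]+\tfrac12\Pr[f(Y)=f(x)].$$
Hence, for any function $F$,
$$EF(W)-EF(X)=E[F(X)\,\mathrm{sgn}(f(X)-f(Y))].\tag{1}$$

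We write $\|x\|_p=(\frac1n\sum_i|x_i|^p)^{1/p}$, and $\|x\|$ for the ordinary Euclidean length. Functions and products of vectors are taken coordinatewise. The letters $a$ and $C$ denote positive constants that may change from line to line. They do not depend on $G$.

### 2.2 A tournament in a spread population

Call $m$ *$\eta$-spread* if $|m_i|\le1-\eta$ for at least $3n/4$ vertices. A sample from such a point is optimal with probability at most
$$2(1-\eta/2)^{3n/4}.\tag{2}$$
In this subsection $m$ is $\eta$-spread, and constants may depend on $\eta$. Let $\varphi(\theta)=Ee^{\mathrm i\theta f(X)}$.

**Lemma 1** *If $F$ depends on at most $n/40$ bits and $0\le\theta\le\pi/2$, then $|E[F(X)e^{\mathrm i\theta f(X)}]|\le e^{-an\theta^2}\max|F|$. Moreover, $f(X)$ takes each value with probability $O(n^{-1/2})$.*

**Proof.** At least $3n/4$ edges join two vertices with $|m_i|\le1-\eta$, and these edges cover at least $n/2$ vertices. Among the covered vertices on which $F$ does not depend, choose greedily a set $I$ of at least $n/40$ vertices at mutual distance at least 3.

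For $j\in I$, let $h_j$ be the sum of the three bits adjacent to $j$. These sums are independent, and $\Pr[|h_j|=1]\ge\eta/2$. Averaging first over the bits in $I$ bounds the expectation by
$$\max|F|\prod_{j\in I}E\sqrt{1-(1-m_j^2)\sin^2(\theta h_j)}\le\max|F|\,\left(1-\tfrac14\eta^2\sin^2\theta\right)^{n/40}.$$
Since $f$ has constant parity, Fourier inversion bounds each of its point probabilities by $\frac2\pi\int_0^{\pi/2}|\varphi|$. $\square$

Define the *step size*
$$c(m)=\frac6\pi\int_0^{\pi/2}|\varphi(\theta)|^2\,\theta\cot\theta\,d\theta .$$

**Lemma 2** *Fix an integer $k\ge1$.*

1. *$c(m)=\Theta(n^{-1/2})$, and $c(m)=c(0)(1+O(\|m\|_1^{1/2}))$.*
2. *$EW=m+c(m)[(1-m^2)Pm+r]$, where $\|r\|_p\le C_k(\|m\|_p/n+n^{-k})$ for $p=1$ and $p=\infty$.*
3. *The covariance matrix of $W$ is within $O(\|m\|_1+n^{-1/2})$ of $\mathrm{diag}(1-m^2)$ in operator norm.*

**Proof.** The upper bound on $c(m)$ follows from Lemma 1. The lower bound follows from $|\varphi|^2\ge1-\theta^2\,\mathrm{Var}f(X)\ge1-Cn\theta^2$.

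Couple $X$ bit by bit to a uniform string $X'$ so that $\Pr[X_i\ne X_i']=|m_i|/2$. Each edge term of $f(X)-f(X')$ is correlated with at most four others, so this difference has variance $O(n\|m\|_1)$. The values of $|\varphi(\theta)|$ at $m$ and at $0$ thus differ by $O(\theta\sqrt{n\|m\|_1})$. With Lemma 1, this gives part 1.

For the other parts we expand locally, in the manner of Tikhomirov [19]. Let $F_0=F$ be a bounded real function of at most two bits. Let $f_l$ be the sum of the edge terms that touch a vertex within distance $l$ of those bits, and put
$$F_{l+1}=(F_l-EF_l)(1-e^{-\mathrm i\theta f_l}).$$
Then $F_l=O(\theta^l)$, and $F_l$ is independent of $f-f_l$. Therefore
$$E[F_le^{\mathrm i\theta f}]=\varphi\,EF_l+E[F_{l+1}e^{\mathrm i\theta f}].$$
Put $A(\theta)=\sum_{l\le2k}EF_l$. By Lemma 1,
$$E[Fe^{\mathrm i\theta f}]=A\varphi+O(\theta^{2k+1}e^{-an\theta^2}).$$
For even integers $y$ we have $\mathrm{sgn}\,y=\frac2\pi\int_0^{\pi/2}\sin(\theta y)\cot\theta\,d\theta$. So eqn. 1 becomes
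$$EF(W)-EF(X)=\frac2\pi\int_0^{\pi/2}\mathrm{Im}A(\theta)\,|\varphi|^2\cot\theta\,d\theta+O(n^{-k-1/2}).$$
The function $\mathrm{Im}A$ is odd in $\theta$, has bounded third derivative, and has derivative $\mathrm{Cov}(F,f)$ at zero. Hence
$$EF(W)-EF(X)=\tfrac13c(m)\,\mathrm{Cov}(F,f)+O(n^{-3/2}).\tag{3}$$

Take $F=X_i$, for which $\mathrm{Cov}(F,f)=3(1-m_i^2)(Pm)_i$. Here $A$ is an odd polynomial in the $O(1)$ coordinates of $m$ near $i$, and its coefficients come from a finite list of trigonometric polynomials. Its third derivative in $\theta$ is therefore $O(\sum_j|m_j|)$, where the sum runs over those coordinates. The error in eqn. 3 improves to $O(n^{-3/2}\sum_j|m_j|+n^{-k-1/2})$, which is part 2.

Finally take $F=(X_i-m_i)(X_j-m_j)$. Then $\mathrm{Cov}(F,f)$ is bounded, and vanishes unless $i$ and $j$ are equal or adjacent. Summing eqn. 3 along rows shows that $E(W-m)(W-m)^{\mathsf T}$ is within $O(n^{-1/2})$ of $\mathrm{diag}(1-m^2)$. By part 2, $\|EW-m\|^2=O(\|m\|_1+1/n)$. Part 3 follows. $\square$

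### 2.3 Traps

A *trap* is a set $U$ of vertices each of which has at least two neighbors in $U$. A union of cycles is a trap, and so is the whole vertex set. Let $\rho=10^{-4}$. The next lemma makes no assumption about the coordinates outside $U$.

**Lemma 3** *Suppose that at some iteration $m_i\ge1-\rho$ throughout a trap $U$. With probability at least $1-|U|e^{-aK/\sqrt n}-1/n$, these coordinates never fall below $1-2\rho$, and all equal $1$ after $O(\sqrt n\log(Kn))$ further iterations.*

**Proof.** Let $p_i=(1-m_i)/2$, and suppose that $p_j\le\rho$ on $U$. Fix $i\in U$ and write $f=\hat f+x_ih$, where $\hat f$ and $h$ do not involve $x_i$. Put $D=\hat f(X)-\hat f(Y)$ and $B=h(X)+h(Y)$. Then
$$\Pr[W_i=-1]=p_i-p_i(1-p_i)\psi,\qquad \psi=E\,\mathrm{sgn}(B+D).$$
Exchanging $X$ and $Y$ gives $\psi=E\,\frac12[\mathrm{sgn}(B+D)+\mathrm{sgn}(B-D)]$. This integrand vanishes if $|D|>6$. If $B>0$ it is non-negative, and it equals 1 when also $D=0$.

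Choose two neighbors of $i$ in $U$, and call a string *good* if both have value $+1$. Good strings have $h\ge1$. Define
$$\pi(y)=\Pr[\hat f(X)=y,\ X\text{ good}],\qquad \pi'(y)=\Pr[\hat f(X)=y,\ X\text{ not good}].$$
Each of the three other patterns on the two neighbors is at most $2\rho$ times as likely as the good one, and correcting it changes $\hat f$ by at most 8. Thus $\pi'(y)\le6\rho\sum_{|y'-y|\le8}\pi(y')$, and $\|\pi'\|\le102\rho\|\pi\|$. By Cauchy–Schwarz,
$$\psi\ge\|\pi\|^2-13\left(2\|\pi\|\|\pi'\|+\|\pi'\|^2\right)\ge\tfrac12\|\pi\|^2 .$$
By Chebyshev's inequality, $\pi$ puts mass at least $\frac12$ on $O(\sqrt n)$ values. So $\|\pi\|^2\ge an^{-1/2}$.

The next value of $Kp_i$ is therefore binomial with mean at most $(1-\beta)Kp_i$, where $\beta=an^{-1/2}$. Since $(1-\beta)(e^\beta-1)\le\beta$, the process $e^{\beta Kp_i}$ is a supermartingale until some $p_j$ with $j\in U$ exceeds $\rho$. Initially $p_i\le\rho/2$, so this exit has probability at most $|U|e^{-\beta K\rho/2}$.

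On the event of no exit, the expectation of the integer $K\sum_Up_i$ after $t\ge1$ iterations is at most $Kne^{-\beta t}$. Take $t=\lceil\beta^{-1}\ln(Kn^2)\rceil$. $\square$

## 3 How does sampling noise grow?

In this section $S$ is bounded by a fixed polynomial in $n$, on which constants may depend.

### 3.1 The spectrum

Define
$$N=S\sqrt n,\qquad Z(x)=\sum_{k=2}^nx^{-(1-\lambda_k)},\qquad \nu=\frac1{Kc(0)}=\Theta(n/N).$$
The function $Z$ is decreasing, and $Z(bx)\ge Z(x)/b^2$ for $b\ge1$. By transitivity, every diagonal entry of $e^{2sP}$ equals
$$q(s)=\frac1n\sum_ke^{2s\lambda_k}=\frac{e^{2s}}n\left(1+Z(e^{2s})\right).\tag{4}$$
The accumulated noise will have covariance close to
$$\Sigma_T=\nu\int_0^Te^{2sP}ds .$$
This matrix has non-negative entries, and its diagonal entries equal $\sigma(T)^2=\nu\int_0^Tq$.

Let $\Pi$ be the projection orthogonal to $\vec1$. Define $q_\perp$ and $\sigma_\perp$ as above, with the term $k=1$ omitted. Both $q$ and $q_\perp$ are log-convex, with logarithmic derivative in $[-2,2]$.

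Call $T$ *admissible* if $T\ge1$ and $\sigma(T)\le1$. Then $\nu q(T)\le C$, so eqn. 4 gives
$$e^{2T}\left(1+Z(e^{2T})\right)\le CN.\tag{5}$$
In particular $T=O(\log n)$.

**Claim 4**

1. *For each fixed $0<\lambda<2\sqrt2/3$, we have $q(s)\ge a_\lambda e^{2\lambda s}$ for all $s\ge0$.*
2. *For $0\le s\le s'$, we have $q(s)\le Ce^{-1.8(s'-s)}q(s')$ and $\sigma(s)\le Ce^{-0.9(s'-s)}\sigma(s')$.*
3. *If $Z(N)\to\infty$ and $T$ is admissible, the entries in each row of $\Sigma_T$ have average $o(1)$.*
4. *If $Z(N)\ln n\to0$, then $N\ge an^{10}$. For admissible $T$, we then have $\sigma_\perp(s)^2\ln n\le o(1)\,e^{s-T}$ uniformly on $[0,T]$.*

**Proof.** The infinite cubic tree has $(2\sqrt2-o(1))^{2l}$ closed walks of length $2l$ at a vertex [11]. It covers $G$, so $G$ has at least as many. Expanding $e^{2sP}$ gives part 1.

Since $2\sqrt2/3>0.9$, we have $q(s')\ge e^{1.8s'}$ once $s'$ exceeds a constant. Log-convexity and $q(0)=1$ give $q(s)\le q(s')^{s/s'}$. This proves the bound on $q$ for large $s'$, and for bounded $s'$ it is immediate. Integration gives the bound on $\sigma$.

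In part 3, eqn. 5 gives $e^{2T}\le CN$, and hence $Z(e^{2T})\to\infty$. A second use of eqn. 5 gives $e^{2T}=o(N)$. The row average is at most $\nu e^{2T}/n=o(1)$.

In part 4, let $T_1=\frac12\ln N$. Then $aN^{0.9}\le q(T_1)\le2N/n$, so $N\ge an^{10}$. The convex function $\nu q_\perp(s)e^{T_1-s}\ln n$ is $O(nN^{-1/2}\ln n)$ at $0$ and $O(Z(N)\ln n)$ at $T_1$. It is thus $o(1)$ on $[0,T_1]$. Since $T\le T_1+C$, it is also $o(1)$ on $[0,T]$. Now integrate. $\square$

### 3.2 The linear phase

Let $c_t=c(m^t)$ and $\xi^{t+1}=m^{t+1}-E[m^{t+1}\mid m^t]$. Since $W$ has density at most 2, Hoeffding's inequality gives
$$\Pr[|\ell\cdot(W-m)|>y]\le4e^{-y^2/(2\|\ell\|^2)}$$
for every $m$ and every vector $\ell$. Thus $\ell\cdot(W-EW)$ is subgaussian with variance parameter $C\|\ell\|^2$. The exponential maximal inequality gives the following. If each $\ell^s$ is determined before $\xi^s$, and always $\sum_s\|\ell^s\|^2\le KV$, then
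$$\Pr\Big[\max_t\Big|\sum_{s\le t}\ell^s\cdot\xi^s\Big|>y\Big]\le2e^{-ay^2/V}.\tag{6}$$

Let $\zeta$ be the first iteration at which $m^t$ is not $\frac12$-spread. In this subsection only, for $t\ge\zeta$ we redefine $c_t$ and $\xi^{t+1}$ to be the step size and noise of a fresh iteration at the point $0$. Define a clock by $\tau_t=\sum_{s<t}c_s$, and let $t(T)$ be the first $t$ with $\tau_t\ge T$. The *linearized EGA* is
$$z^0=0,\qquad z^{t+1}=(I+c_tP)z^t+\xi^{t+1}.$$
With $Q_t=\prod_{s<t}(I+c_sP)$, we have
$$z^t=Q_te^{-TP}M_t^T,\qquad M^T_t=\sum_{s=1}^te^{TP}Q_s^{-1}\xi^s .$$
For fixed $T$ the process $M^T_t$ is a martingale, since $Q_s$ is determined before $\xi^s$. When $\tau_t=O(\log n)$ we have $\sum_{s<t}c_s^2=o(1)$. Hence, in every $p$-norm,
$$Q_t=(I+o(1))\,e^{\tau_tP}.\tag{7}$$

For the rest of section 3, either $p=1$, or $p=\infty$ and $Z(N)\ln n\to0$.

**Lemma 5** *For admissible $T$, both*
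$$E\max_{t\le t(T)}\|z^t\|_{3p}^3\qquad\text{and}\qquad E\max_{t\le\min(t(T),\zeta)}\|m^t-z^t\|_p$$
*are at most $C\sigma(T)^3+o(1)$. If $p=\infty$, then also $\|\Pi z^{t(T)}\|_\infty\to0$ in probability.*

**Proof.** For $0\le j<\lceil T\rceil$, put $T_j=\max(T-j,1)$. Let $Y_j$ be the maximum of $\|z^t\|_{3p}$ over those $t\le t(T_j)$ with $\tau_t\ge T_j-1$. In this range $Q_te^{-T_jP}$ has bounded norm.

By eqn. 7, each row of $e^{T_jP}Q_s^{-1}$ has squared length $O(q(T_j-\tau_s))$. Also $1/K=O(\nu c_{s-1})$. So eqn. 6 applies to each coordinate of $M^{T_j}$ with $V=C\sigma(T_j)^2$. Likewise it applies to each coordinate of $\Pi M^{T_j}$ with $V=C\sigma_\perp(T_j)^2$. For $p=\infty$, use $\|z\|_\infty\le\|z\|_3+\|\Pi z\|_\infty$ and a union bound over the coordinates. Claim 4 then gives the last assertion of the lemma, and, for both values of $p$,
$$EY_j^3\le\left(C\sigma(T)^3+o(1)\right)e^{-1.5j}.\tag{8}$$
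Summing over $j$ proves the first bound. Since $\sigma(s)\le\sqrt\nu e^s$, eqn. 5 also gives
$$EY_j\le Ce^{-j}\sqrt{n\ln n}.\tag{9}$$

Let $w^t=m^t-z^t$. For $t<\zeta$, Lemma 2 gives
$$w^{t+1}=w^t+c_t\left[(1-(m^t)^2)Pw^t-(m^t)^2Pz^t+r^t\right].$$
In each coordinate, either $|m|\le2|z|$ or $|m|\le2|w|$. As $|m|\le1$, it follows that $|m|^3\le8|z|^3+2|w|$. For any $\epsilon>0$, Young's inequality now yields
$$m^2|Pz|\le\epsilon|w|+C_\epsilon(|z|^3+|Pz|^3).$$
Therefore, for large $n$,
$$\|w^{t+1}\|_p\le(1+(1+2\epsilon)c_t)\|w^t\|_p+Cc_t\left(\|z^t\|_{3p}^3+\|z^t\|_p/n+n^{-k}\right).$$
Iterating, we get
$$\max_{t\le\min(t(T),\zeta)}\|w^t\|_p\le C\sum_je^{(1+2\epsilon)j}\left(Y_j^3+Y_j/n+n^{-k}\right).$$
By eqn. 5, we may fix $\epsilon\le0.1$ and $k$, depending only on the polynomial bound on $S$, so that $e^{2\epsilon T}\le n^{1/4}$ and $e^{2T}n^{-k}\to0$. Eqns. 8 and 9 complete the proof. $\square$

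We use the martingale central limit theorem in the following form [8, Corollary 3.1].

**Theorem (martingale CLT)** *Consider an array of martingale differences. Suppose that the row sums of the conditional variances tend in probability to a constant $v$, and that the row sums of the fourth moments tend to zero. Then the row sums converge in law to a centered normal variable of variance $v$.*

**Lemma 6** *Suppose $\nu\to0$. Fix $0<\delta<\frac14$, define $T$ by $\sigma(T)=\delta$, and put $t_0=t(T)$ and $M=M^T_{t_0}$.*

1. *With probability at least $1-C\sqrt\delta-o(1)$, we have $\zeta>t_0$, $\|m^{t_0}\|_p\le\frac1{16}$, and $\|m^{t_0}-\tanh M\|_p\le\delta^{5/2}$. Here $C$ does not depend on $\delta$.*
2. *Let $g$ be a centered Gaussian vector with covariance $\Sigma_T$. Uniformly over sets of vertices of any fixed size, the restrictions of $M$ and $g$ have laws at bounded-Lipschitz distance $o(1)$.*

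**Proof.** Since $\delta^2\le\nu e^{2T}$, we have $T\to\infty$, so $T$ is admissible. Part 1 follows from Lemma 5 and Markov's inequality, by way of three facts:

- $\|m^\zeta\|_1>\frac18$;
- $M=(I+o(1))z^{t_0}$;
- $|z-\tanh z|\le|z|^3$.

For part 2, let $w$ be a bounded vector with support of bounded size. By passing to subsequences and using the Cramér–Wold device, it suffices to treat $w\cdot M$ when $w\cdot\Sigma_Tw$ converges. We have
$$w\cdot M=\sum_{s\le t_0}\ell^s\cdot\xi^s,\qquad \ell^s=e^{TP}Q_s^{-1}w.$$
Here $\sum_s\|\ell^s\|^2/K=O(1)$ and $\max_s\|\ell^s\|^2/K=O(n^{-1/2})$. The increments are subgaussian, so the sum of their fourth moments tends to zero.

It remains to compare the sum of the conditional variances with
$$w\cdot\Sigma_Tw=\nu\int_0^T\|e^{(T-\tau)P}w\|^2d\tau .\tag{10}$$
Fix $D\ge1$. By Claim 4, clock times beyond $D$ contribute $O(e^{-1.8D})$ to each quantity. Since $\sigma(D)\to0$, Lemma 5 shows that $\zeta>t(D)$ with probability $1-o(1)$, and that $\max_{t\le t(D)}\|m^t\|_1\to0$ in probability. By Lemma 2, the variances up to clock time $D$ therefore sum to
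$$\frac1K\sum_{\tau_s\le D}\Big(\|\ell^s\|^2-\sum_i(\ell_i^s)^2(m_i^{s-1})^2\Big),$$
up to an error that tends to zero in probability.

The vector $\ell^s$ depends only on the step sizes, and these are invariant under automorphisms. By transitivity, we may thus replace $(m_i^{s-1})^2$ by $\|m^{s-1}\|_2^2$ when taking expectations. So the subtracted terms have total expectation $o(1)$.

Finally, $1/K=(1+o(1))\nu c_{s-1}$ in this range, by part 1 of Lemma 2. The remaining terms form a Riemann sum for the part of eqn. 10 with $\tau\le D$. Let $D\to\infty$. $\square$

### 3.3 Tracking after the linear phase

Let $\Phi_s$ be the flow on $[-1,1]^n$ of
$$\dot m=(1-m^2)Pm.\tag{11}$$
By Lemma 2, this is the small-step form of the deterministic EGA. The off-diagonal entries of its Jacobian are non-negative, so $\Phi_s$ preserves the coordinatewise order. Column $j$ of the Jacobian has absolute sum at most $\sum_iP_{ij}(2|m_i|+1-m_i^2)\le2$, and the Jacobian is dominated entrywise by $2I+P$. Hence
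$$\|\Phi_s(x)-\Phi_s(x')\|_1\le e^{2s}\|x-x'\|_1,\qquad|\Phi_s(x)-\Phi_s(x')|\le e^{s(2I+P)}|x-x'|.\tag{12}$$

**Lemma 7** *Suppose $\nu\to0$ and $H=O(1)$. Run the EGA from a point $x$ with $\|x\|_1\le\frac1{16}$ until its step sizes sum to at least $H$. There is a constant $\eta>0$ such that, with probability $1-o(1)$, this takes $O(\sqrt n)$ iterations, every point visited is $\eta$-spread, and the last point is within $o(1)$ of $\Phi_H(x)$ in $\|\cdot\|_p$.*

**Proof.** At least $7n/8$ coordinates have $|x_i|\le\frac12$. Along the flow, $\mathrm{artanh}\,m_i$ moves at speed at most 1. So for a suitable $\eta$, these coordinates stay at most $1-2\eta$ in absolute value up to time $H+1$. Any point within $\eta/8$ of this trajectory in $\|\cdot\|_1$ is $\eta$-spread.

Stop the EGA if it ceases to be $\eta$-spread. Until then it is an Euler scheme for eqn. 11, with steps $\Theta(n^{-1/2})$, drift error $O(1/n)$, and noise $\xi$. By eqn. 6, the largest partial sum of the noise has expected norm $O(\sqrt\nu)$ for $p=1$, and $O(\sqrt{\nu\ln n})$ for $p=\infty$. Both are $o(1)$, the latter by Claim 4.

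By Gronwall's inequality, the stopped process stays within $o(1)$ of the flow with probability $1-o(1)$. On that event it is never stopped early. $\square$

## 4 The critical sample size

### 4.1 Sketch of proof

Near $m=0$, the EGA multiplies the noise along the $k$th eigenvector of $P$ by $e^{\lambda_k\tau}$. The component along $\vec1$, which points toward an optimum, reaches constant size when $e^{2\tau}\approx N$. At that time the other components together have about $Z(N)$ times its variance. If $Z(N)$ is small, all coordinates acquire the same sign, and the EGA succeeds.

If $Z(N)$ is large, the EGA leaves the linear phase with about half of its coordinates of each sign. We must show that the non-linear dynamics does not repair this. We prove that it drives most coordinates close to $\pm1$, each in agreement with the majority of its neighbors. A correlation inequality then shows that at least about three quarters of the edges join equal signs. Each sign class therefore has more edges than vertices and contains cycles. These cycles are traps of opposite signs.

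**Theorem 8** *Let $G$ range over connected, vertex-transitive, cubic bipartite graphs with $n\to\infty$. Run the stochastic EGA on the cut function of $G$ from the uniform distribution, with an even sample size $S\le n^{O(1)}$. Put $N=S\sqrt n$.*

*(a) If $Z(N)\to\infty$, the probability that a maximum cut is ever sampled tends to zero.*

*(b) If $Z(N)\ln n\to0$, then with probability $1-o(1)$ a maximum cut is sampled within $O(\sqrt n\log n)$ iterations, that is, within $O(N\log n)$ evaluations.*

### 4.2 Proof of theorem: the deterministic flow

We need the following correlation inequality [17].

**Theorem (Pitt)** *If a Gaussian vector has non-negative covariances, then any two bounded, coordinatewise increasing functions of it have non-negative covariance.*

The next lemma is the heart of the lower bound. To keep the flow from lingering near unstable equilibria, we vary its starting point along an ordered line. This device comes from the theory of cooperative systems [9]. Damron and Sen [3] use an ordered family of initial states for Ising dynamics on the cubic tree.

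**Lemma 9** *For every $\epsilon>0$ there are $\delta_0>0$ and $H_0$, independent of $G$, $\nu$ and $T$, with the following property. Let $g$ be a centered Gaussian vector with covariance $\Sigma_T$, where $\sigma(T)=\delta\le\delta_0$. Then there is a deterministic time $H\le\frac{10}9\ln\frac1\delta+H_0$ at which $m=\Phi_H(\tanh g)$ satisfies, for every $i$,*
$$Em_i=0,\qquad E[1-m_i^2]\le\epsilon,\qquad E[m_i(Pm)_i]\ge\tfrac12-\epsilon .$$

**Proof.** Write $m(s)=\Phi_s(\tanh g)=\tanh u(s)$, and put $h=Pm$ and $d=1-m^2$. Then $\dot u=h$ and $u(0)=g$. The law of the trajectory is invariant under automorphisms and under negation. In particular $Em_i=0$.

Let $z(s)=e^{sP}g$. Its coordinates have variance $\varsigma(s)^2=\nu\int_s^{T+s}q$. By Claim 4, $\varsigma(s)\le Ce^{-0.9(s'-s)}\varsigma(s')$ for $s\le s'$.

Fix a small $\alpha\le\frac12$, suppose $\delta\le\alpha$, and let $s_0$ be the first time at which $\varsigma=\alpha$. Then $s_0\le\frac{10}9\ln\frac1\delta+C$. All constants $C$ in this proof are absolute.

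We have $|\dot u-\dot z|\le P|u-z|+P|z|^3$. Hence, for $s\le s_0$,
$$(Eu_i(s)^2)^{1/2}\le\varsigma(s)+C\int_0^se^{s-s'}\varsigma(s')^3ds'\le C\varsigma(s).\tag{13}$$

*Step 1: the two ends of an edge are seldom both undecided.* Fix an edge $ij$. Let $A$ be $z_i(s_0)+z_j(s_0)$, scaled to have variance 1, and let $b(s)=E[Az(s)]$. Since all covariances are non-negative,
$$0\le b_k(s)\le\varsigma(s)\ \text{ for all }k,\qquad b_i(s_0)=b_j(s_0)\ge\alpha/\sqrt2 .$$
Write $g=g'+Ab(0)$ with $g'$ independent of $A$, and let $v=\partial u/\partial A$. Then $\dot v=P(dv)$ and $v(0)=b(0)$, so $0\le v\le b$. Also $\dot b-\dot v=P(b-v)+P(m^2v)$. By eqn. 13,
$$E[b_k(s_0)-v_k(s_0)]\le C\int_0^{s_0}e^{s_0-s}\varsigma(s)^3ds\le C\alpha^3 .$$
So the event $\mathcal E_{ij}$ that $v_i(s_0)$ and $v_j(s_0)$ are both at least $\alpha/2$ has probability at least $1-C\alpha^2$. On this event, after time $s_0$,
$$\frac{d}{ds}\ln(v_iv_j)\ge\frac13\Big(d_j\frac{v_j}{v_i}+d_i\frac{v_i}{v_j}\Big)\ge\frac23d_id_j .$$
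On the other hand, Gaussian integration by parts and $|\dot u_k|\le1$ give
$$Ev_k(s_0+s)=E[Au_k(s_0+s)]\le C+s .$$
By Jensen's inequality,
$$E\Big[1_{\mathcal E_{ij}}\int_{s_0}^{s_0+s}d_id_j\Big]\le3\ln\left(1+\frac{2(C+s)}\alpha\right).\tag{14}$$

*Step 2: a single vertex is seldom undecided.* The quantity $\frac1n\sum_im_ih_i$ lies in $[-1,1]$ and has derivative $\frac2n\sum_id_ih_i^2$. By transitivity,
$$E\int_0^\infty d_ih_i^2\le1.\tag{15}$$
If all three neighbors of $i$ have $|m_j|\ge\frac34$, then $|h_i|\ge\frac1{12}$. Otherwise some neighbor has $d_j\ge\frac13$. In either case
$$d_i\le144\,d_ih_i^2+3\sum_{j\sim i}d_id_j.$$
Fix $i$, and let $\mathcal E$ be the intersection of the three events $\mathcal E_{ij}$. For $s\ge2$, eqns. 14 and 15 give
$$E\Big[1_{\mathcal E}\int_{s_0}^{s_0+s}d_i\Big]\le C\ln(s/\alpha).\tag{16}$$

*Step 3: a long interval on which little moves.* Let $L=1/\alpha$, and consider the intervals $[s_0+L^l,\,s_0+L^{l+1}]$ for $1\le l\le\Lambda$. By eqns. 15 and 16, one of them, say $J$, satisfies both
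$$E\Big[1_{\mathcal E}\int_Jd_i\Big]\le C\ln L\qquad\text{and}\qquad E\int_Jd_ih_i^2\le\frac3\Lambda .$$
Since $\dot m_i=d_ih_i$, Cauchy–Schwarz gives
$$E\Big[1_{\mathcal E}\int_J|\dot m_i|\Big]\le C\sqrt{(\ln L)/\Lambda}.$$
Choose $\Lambda=\Lambda(\alpha)$ to make this at most $\alpha$. The oscillation of $m_i$ on $J$ then has expectation at most $C\alpha$. By transitivity, the same holds at every vertex.

Let $H$ be the right endpoint of $J$. We have $|J|=L^l(L-1)\ge L(L-1)$. Comparing $d_i(H)$ with its average over $J$ gives
$$Ed_i(H)\le C\alpha,\tag{17}$$
again at every vertex. Moreover, $u_i(H)=u_i(s_0+L^l)+\int_Jh_i$, and $E|u_i(s_0+L^l)|\le C+L^l$. Therefore
$$E\left|\frac{u_i(H)}{|J|}-h_i(H)\right|\le C\alpha.\tag{18}$$

*Step 4: counting agreements.* Evaluate everything at time $H$, and let $x\in\{\pm1\}^n$ be the sign vector of $u$. By eqn. 17, $E|x_k-m_k|\le C\alpha$ for all $k$. By eqn. 18, $E[x_ih_i]\ge E|h_i|-C\alpha$. Thus
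$$E[m_ih_i]\ge E|(Px)_i|-C\alpha .$$
Now $|(Px)_i|$ is either $\frac13$ or $1$, so it equals $\frac14+\frac34(Px)_i^2$. Each $m_k$ is an increasing function of $g$ with mean zero, so Pitt's theorem gives $E[m_jm_k]\ge0$. It follows that $E(Px)_i^2\ge\frac13-C\alpha$, and hence $E[m_ih_i]\ge\frac12-C\alpha$.

Choose $\alpha$ with $C\alpha\le\epsilon$, and take $\delta_0=\alpha$ and $H_0=C+L^{\Lambda+1}$. $\square$

### 4.3 Proof of theorem: small samples

With small samples, genetic drift alone defeats the EGA. Similar effects drive the bounds in [12, 18]. The moment duality below is a discrete form of the ancestral selection graph [13].

**Lemma 10** *Fix $0<\epsilon<1$, and let $t_1=\lceil\epsilon\min(K,\sqrt n)\rceil$. For every $K$, we have $\Pr[\zeta<t_1]\le C\epsilon$. There is also $a_0=a_0(\epsilon)>0$ such that, if $K\le a_0\sqrt n\ln n$, the probability of ever sampling an optimum is at most $C\epsilon+o(1)$.*

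**Proof.** By iteration $\min(t_1-1,\zeta)$, each coordinate has accumulated drift at most $C\epsilon$, by Lemma 2, and noise of variance at most $\epsilon$. Since $\|m^\zeta\|_2^2>\frac1{16}$, Markov's inequality gives the first assertion.

Fix a set $U$ of $\lceil n^{1/4}\rceil$ vertices, and put $y_i=(1-m_i)/2$. At a $\frac12$-spread point, Lemma 1 shows that flipping one bit changes $R$ by $O(n^{-1/2})$. So the expectation of $R(X)$, given any of the bits in $U$, is $\frac12+o(1)$.

Reveal the bits of a winner in $U$ one at a time. For some $\beta=O(n^{-1/2})$, bit $i$ equals $-1$ with conditional probability at least
$$\frac{y_i}{1+\beta(1-y_i)}\ge\phi(y_i),\qquad\text{where }\phi(y)=(1-\beta)y+\beta y^2 .$$
The function $\phi$ is increasing. Hence, up to iteration $\zeta$, the $y_i$ with $i\in U$ dominate independent copies of the chain
$$\hat y^0=\tfrac12,\qquad \hat y^{t+1}=\mathrm{Bin}(K,\phi(\hat y^t))/K .$$

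Define a chain on the positive integers as follows. From state $k$, throw $k$ balls into $K$ boxes and count the occupied boxes, counting each one twice independently with probability $\beta$. If $k'$ is the count, then
$$E[(\hat y^{t+1})^k\mid\hat y^t=y]=Ey^{k'}.$$
Start this chain at $k_1=K+\mathrm{Bin}(K,\beta)$. Iterating the identity gives
$$\Pr[\hat y^t=1]=E\,2^{-k_t}\ge2^{-Ek_t}.$$

For $K\ge2$, the function $\omega(x)=K(1-(1-1/K)^x)$ is increasing and concave, with $\omega(0)=0$. We have $Ek_{t+1}\le(1+\beta)\omega(Ek_t)$, and therefore $Ek_t\le(1+\beta)^t\omega^{\circ(t-1)}(K)$. The inequalities $1-1/K\ge e^{-1/(K-1)}$ and $1-e^{-y}\le y/(1+y/2)$ give
$$\frac1{\omega(x)-1}\ge\frac1{x-1}+\frac1{2K}\qquad(x>1).$$
Thus $Ek_t\le e^{\beta t}(1+2K/t)$. This bound is immediate for $K=1$.

It follows that $Ek_{t_1}\le C(1+K/\sqrt n)/\epsilon$. If $a_0$ is small enough, then $\Pr[\hat y^{t_1}=1]\ge n^{-1/8}$ for large $n$. Except with probability $C\epsilon+o(1)$, some coordinate is therefore fixed at $-1$ by iteration $t_1$. By symmetry, some coordinate is also fixed at $+1$. No later sample is optimal, and eqn. 2 covers the earlier samples. $\square$

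### 4.4 Proof of theorem: the stochastic EGA

**Proof of part (a).** By Lemma 10, it suffices to treat $K\ge a_0\sqrt n\ln n$ for an arbitrary fixed $a_0>0$. Then $\nu\to0$.

Let $\epsilon$ be a small absolute constant, and fix $\delta$ small in terms of $\epsilon$. Take $T$, $t_0$, $M$ and $g$ from Lemma 6 with $p=1$, and take $H$ from Lemma 9. Put $y=\Phi_H(\tanh M)$.

We first show that the averages over $i$ of
$$y_i,\qquad1-y_i^2,\qquad y_i(Py)_i\tag{19}$$
differ by $o(1)$, in probability, from the corresponding expectations in Lemma 9. The time $H$ is bounded as $n\to\infty$. By eqn. 12, each quantity in eqn. 19 can thus be approximated uniformly, to any fixed accuracy, by a bounded Lipschitz function of $M$ on a ball of bounded radius about $i$.

By Lemma 6, replacing $M$ by $g$ changes the means and pairwise covariances of these functions by $o(1)$. The entries of $\Sigma_T$ are non-negative and, by Claim 4, have average $o(1)$. So for all but $o(n^2)$ pairs of vertices, all covariances of $g$ between the two balls are $o(1)$. The two functions then have covariance $o(1)$, and Chebyshev's inequality gives the assertion.

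Now apply Lemma 7 from $m^{t_0}$, and let $m$ be the point reached. By Lemma 6 and eqn. 12, with probability at least $1-C\sqrt\delta-o(1)$,
$$\|m-y\|_1\le e^{2H}\delta^{5/2}+o(1)\le e^{2H_0}\delta^{5/18}+o(1)\le\epsilon .$$
Let $x\in\{\pm1\}^n$ be the sign vector of $m$. By Lemma 9 and the concentration just proved,
$$\|x-m\|_1=O(\epsilon),\qquad\frac1n\sum_ix_i=O(\epsilon),\qquad\frac1n\sum_ix_i(Px)_i\ge\frac12-O(\epsilon).$$
Each sign class of $x$ thus has $(\frac12+O(\epsilon))n$ vertices, and it spans
$$\sum_{ij\in E}\frac{(1\pm x_i)(1\pm x_j)}4\ge\Big(\frac9{16}-O(\epsilon)\Big)n$$
edges. The sets $V^\pm=\{i:\pm m_i\ge1-\rho\}$ omit only $O(\epsilon n/\rho)$ vertices of the two classes. We choose $\epsilon$ so that, in each of $V^+$ and $V^-$, the edges outnumber the vertices by at least $n/20$.

A graph with at most $n$ vertices and average degree at least $2.05$ has a cycle of length $O(\log n)$ [1]. We may therefore remove disjoint short cycles from $V^+$ until their union $U^+$ has between $\ln^2n$ and $O(\ln^2n)$ vertices. Obtain $U^-$ from $V^-$ in the same way.

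Apply Lemma 3 to $U^+$, and its mirror image to $U^-$. The failure probability is $O(n^{-aa_0}\ln^2n+1/n)=o(1)$. Within $O(\sqrt n\log n)$ iterations, $U^+$ is fixed at $+1$ and $U^-$ at $-1$. After that, no sample is optimal.

While the traps are being fixed, each sample is optimal with probability at most $2\rho^{\ln^2n}$. Before they form, eqn. 2 applies. Only polynomially many samples are drawn in these two periods. So the probability of ever sampling an optimum is at most $C\sqrt\delta+o(1)$. Let $\delta\to0$. $\square$

**Proof of part (b).** By Claim 4, $\nu=O(n^{-9})$. Fix a small $\delta$, and apply Lemmas 5 and 6 with $p=\infty$. The coordinates of $M$ all agree up to $o(1)$ in probability, and $M_1$ is asymptotically normal with variance $\delta^2$. In particular, $|\tanh M_1|\ge2\delta^2$ with probability at least $1-C\delta-o(1)$.

So with probability at least $1-C\sqrt\delta-o(1)$, all coordinates of $m^{t_0}$ have the same sign, and their absolute values lie in $[\delta^2,\frac1{16}]$. By symmetry, suppose that they are positive.

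The flow preserves order, so $\Phi_s(m^{t_0})\ge\mu(s)\vec1$, where $\dot\mu=\mu(1-\mu^2)$ and $\mu(0)=\delta^2$. Choose $H=H(\delta)$ with $\mu(H)\ge1-\rho/2$. By Lemma 7, all coordinates of the EGA exceed $1-\rho$ after $O_\delta(\sqrt n)$ more iterations. Lemma 3, applied to the whole vertex set, then brings the EGA to $\vec1$.

The total number of iterations is at most $C\sqrt n\log n$ for large $n$, with $C$ independent of $\delta$. Let $\delta\to0$. $\square$

## 5 Running times

The graphs and the starting point remain those of Theorem 8. We first remove the sample size from the lower bound.

**Corollary 11** *Let $B\le n^{O(1)}$ satisfy $Z(B)\to\infty$. For any sample size, the probability that the first $B$ evaluations include a maximum cut tends to zero.*

**Proof.** Let $N_0=\max(BZ(B)^{1/4},n^2)$, which is polynomially bounded. We have $Z(BZ(B)^{1/4})\ge Z(B)^{1/2}$, and $Z(n^2)\to\infty$ by eqn. 4 and Claim 4. So $Z(N_0)\to\infty$.

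If $S\sqrt n\le N_0$, apply Theorem 8(a). Otherwise $K\ge\sqrt n$, and the first $B$ evaluations occupy $o(\sqrt n)$ iterations. By the first assertion of Lemma 10, with probability $1-o(1)$ they are all made at $\frac12$-spread points. Now apply eqn. 2. $\square$

**Corollary 12** *Let $\kappa=9+6\sqrt2$, and fix $\epsilon>0$. For any sample size, the EGA finds a maximum cut within $n^{\kappa-\epsilon}$ evaluations with probability $o(1)$. If $S\le n^{\kappa-1/2-\epsilon}$, then with probability $1-o(1)$ it never finds one.*

*Conversely, suppose that $\lambda_2\le2\sqrt2/3$ and $S=2\lceil n^{\kappa-1/2}\ln^{18}n\rceil$. Then with probability $1-o(1)$ the EGA finds a maximum cut within $O(n^\kappa\log^{19}n)$ evaluations.*

**Proof.** Observe that $1/\kappa=1-2\sqrt2/3$. By eqn. 4 and Claim 4,
$$1+Z(x)\ge a_\lambda\, n\,x^{-(1-\lambda)}$$
for $x\ge1$ and every fixed $0<\lambda<2\sqrt2/3$. Hence $Z(n^{\kappa-\epsilon})\to\infty$, and the lower bounds follow from Corollary 11 and Theorem 8(a).

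In the converse, $Z(N)\le nN^{-1/\kappa}\le(\ln n)^{-18/\kappa}=o(1/\ln n)$. Apply Theorem 8(b). $\square$

The converse applies to infinitely many graphs. Morgenstern [15] constructs an infinite family of connected cubic Ramanujan Cayley graphs. Replacing each non-bipartite one by its bipartite double cover gives graphs in our class with $\lambda_2\le2\sqrt2/3$.

For other expanders the answer is again determined by the graph. Let $t_{\rm mix}$ be the uniform mixing time, taken as the time at which the largest transition probability of the rate-one random walk on $G$ falls to $2/n$. At time $t$ that probability is $(1+Z(e^t))/n$, so $Z(e^{t_{\rm mix}})=1$.

**Corollary 13** *Suppose that $1-\lambda_2\ge\gamma$ for a constant $\gamma>0$. For any sample size, $o(e^{t_{\rm mix}})$ evaluations find a maximum cut with probability $o(1)$. For a suitable sample size, $O(e^{t_{\rm mix}}\log^{1+2/\gamma}n)$ evaluations find one with probability $1-o(1)$.*

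**Proof.** Put $N^*=e^{t_{\rm mix}}$, so that $N^*\le n^{1/\gamma}$. For $b\ge1$ we have $Z(N^*/b)\ge b^\gamma$ and $Z(bN^*)\le b^{-\gamma}$. The first inequality and Corollary 11 give the lower bound. The second, with $b=\ln^{2/\gamma}n$, gives the upper bound by Theorem 8(b). $\square$

Without expansion, no polynomial need suffice. The prism over a cycle of even length $l$ belongs to our class, and it has the eigenvalues $(1+2\cos(2\pi k/l))/3$. Thus $Z(n^b)\to\infty$ for every fixed $b$, and the EGA needs superpolynomially many evaluations at every sample size.

## 6 Concluding remarks and open problems

On the graphs studied here, the amplification of a small imbalance that solves $MAX_{0s1s}$ also solves maximum cut, provided the sample is large enough. The EGA averages over the graph only while its frequencies remain close to $\frac12$, and the length of that phase grows only logarithmically with $S$. This is why the mixing time appears in an exponent.

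Vertex-transitivity ensures that all parts of the graph leave the linear phase together. We expect the exponent $9+6\sqrt2$ to hold for random cubic bipartite graphs as well, but have not proved it. In higher degree a cycle is no longer a trap, so the edge count in section 4.4 would need a replacement.

We have not treated randomly perturbed starting points, margins on the frequencies, or the point-push variant of [10]. Our lower bound also gives no rate at which the success probability tends to zero. A sufficiently strong rate would extend it to the EGA with restarts.
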